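# Moving the Norm Inside the Expectation: The Price of Noncommutativity in Deep RKHM

Claude

*Autonomous unpublished manuscript*

## Abstract

For deep networks in reproducing kernel Hilbert $C^*$-modules (RKHMs) with $d\times d$ outputs, Hashimoto, Ikeda and Kadri bound the norm of the expected squared error at the rate $\sqrt{d/n}$. We ask whether the same rate holds for the expected squared norm of the error. For algebras of block diagonal matrices with block size $m$, we show that it holds up to a factor $d^{o(1)}$ and logarithms if and only if $m=d^{o(1)}$. For the full matrix algebra, the generalization gap can be as large as $d^{1/2+\gamma}/\sqrt n$ for an absolute constant $\gamma>0$. Moreover, no rate $(d^{1+o(1)}/n)^\alpha$ holds for any $\alpha>0$. Empirical risk minimization can fail accordingly, although stochastic gradient descent attains the rate $\sqrt{d/n}$ in the shallow case. The proofs use a code that stores orthogonal matrices in three orthogonal matrices of much smaller total dimension, and that can be applied to its own output.

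## 1 Introduction

Kernel methods with matrix outputs can exploit both the product and the operator norm of matrices. RKHMs provide a framework for doing so [1, 2]. For a deep RKHM with error $g=f(x)-y\in\mathbb C^{d\times d}$, Hashimoto, Ikeda and Kadri [1] bound $\|\mathrm E[g^*g]\|$ by its empirical counterpart plus $O(\sqrt{d/n})$. The factor $\sqrt d$ is only the fourth root of the output dimension, a saving they attribute to the operator norm.

Their risk is $\sup_{\|v\|=1}\mathrm E\|gv\|^2$, so the direction $v$ is chosen before the test example is drawn. A guarantee that an individual prediction is accurate in all directions calls for the *pointwise risk*
$$\mathrm E\|g\|^2=\mathrm E\sup_{\|v\|=1}\|gv\|^2 .$$

There are good reasons to expect the same rate for this risk. On a commutative algebra the operator norm is an $\ell_\infty$ norm, and known results give $\sqrt{d/n}$ up to logarithms [3, 4]. On any algebra, stochastic gradient descent learns a shallow RKHM at this rate. For the full matrix algebra, however, vector contraction [5] gives only $d^{3/2}/\sqrt n$. The known lower bounds for convex learning [6–9] use specially designed losses and do not decide the question.

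In this paper, we show that the expected extension is false, and we determine the block sizes for which it fails. Our contributions are the following (see Table 1).

- We construct a code that recovers any one of $N$ orthogonal $r\times r$ matrices exactly from three orthogonal matrices of size $o(Nr)$.
- We use it to show that operator-norm balls shatter far more than $d$ matrices with a margin. The resulting lower bounds hold at every depth.
- We give an upper bound showing that $m=d^{o(1)}$ is the exact threshold, and we separate empirical risk minimization from stochastic gradient descent.

| Risk | Algebra | Generalization gap |
|---|---|---|
| $\Vert\mathrm E[g^*g]\Vert$ | any | $O(\sqrt{d/n})$ [1] |
| $\mathrm E\Vert g\Vert^2$ | commutative | $\tilde O(\sqrt{d/n})$, from [3] |
| $\mathrm E\Vert g\Vert^2$ | $\mathbb C^{d\times d}$ | $O(d^{3/2}/\sqrt n)$, from [5] |
| $\mathrm E\Vert g\Vert^2$ (this paper) | block size $m$ | at least $m^\gamma\sqrt{d/n}$, at most $\tilde O(m^{1/2}\sqrt{d/n})$ |

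*Table 1: Worst-case bounds with norm constraints held constant. The notation $\tilde O$ hides logarithms. The lower bound is for large $m$ and $n\ge dm$.*

## 2 Preliminaries

### 2.1 RKHM and deep RKHM

Let $\mathcal A\subseteq\mathbb C^{d\times d}$ be a $C^*$-algebra. An $\mathcal A$-valued kernel $k$ is positive definite if all block matrices $[k(x_i,x_j)]_{i,j}$ are positive semidefinite. Put $\phi(x)=k(\cdot,x)$. The RKHM of $k$ is the completion of the finite sums $\sum_i\phi(x_i)a_i$, $a_i\in\mathcal A$, where
$$\langle\phi(x)a,\phi(x')a'\rangle=a^*k(x,x')a',\qquad \|f\|=\|\langle f,f\rangle\|^{1/2}.$$
Its elements satisfy $f(x)=\langle\phi(x),f\rangle$.

We recall the deep model of [1]. Take subalgebras $\mathcal A_0,\dots,\mathcal A_L$ and $\mathcal A_j$-valued kernels $k_j$ on $\mathcal A_{j-1}$, with feature maps $\phi_j$. Let $\mathcal M_j$ and $\tilde{\mathcal M}_j$ be the RKHMs of $k_j$ over $\mathcal A_j$ and over $\mathbb C^{d\times d}$. The Perron–Frobenius operator $P_f:\tilde{\mathcal M}_j\to\tilde{\mathcal M}_{j+1}$ of $f\in\mathcal M_j$ is given by $P_f(\phi_j(x)a)=\phi_{j+1}(f(x))a$.

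The class $\mathcal F_j$ consists of the $f\in\mathcal M_j$ whose values are real matrices and that satisfy $\|P_f\|\le B_j$ if $j<L$, or $\|f\|\le B_L$ if $j=L$. The deep class is
$$\mathcal F=\{f_L\circ\cdots\circ f_1:\ f_j\in\mathcal F_j\}.$$
We write $B=B_1\cdots B_{L-1}$. The shallow case $L=1$, $B=1$ is included.

**Assumption 2.1 (in force throughout).**

- $\mathcal A_L$ is the algebra of block diagonal matrices with $d/m$ blocks of size $m$.
- $\|k_1(x,x)\|\le1$, and $k_L=\tilde kI$ for a real kernel with $\tilde k(z,z)=1$.
- $B_L=1$, and $\mathcal F$ is nonempty.

**Example 2.2.** For $L=1$, the kernel $\tilde k$ may be Gaussian or Laplacian. For any $L$, one may take $k_j=\frac12(1+\kappa)I$ with such a kernel $\kappa$, and $B_j=\sqrt2$ for $j<L$. Then $\|\sum_i\phi_j(x_i)a_i\|^2\ge\frac12\|\sum_ia_i\|^2$, so each $\mathcal F_j$ contains the zero map.

### 2.2 The pointwise risk

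For a distribution $\mu$ on $\mathcal A_0\times\mathcal A_L$ with $\|y\|\le1$, let $\mathcal R(f)=\mathrm E\|f(x)-y\|^2$. Let $\hat{\mathcal R}_n(f)$ be the average of the same loss over $n$ independent samples. We study
$$\Delta_n=\sup_\mu\ \mathrm E\sup_{f\in\mathcal F}\big(\mathcal R(f)-\hat{\mathcal R}_n(f)\big).$$

**Notation.** Matrices carry the operator norm, and a contraction has norm at most one. The real orthogonal group is $\mathrm O(r)$. The letters $c,C$ denote positive absolute constants. Proofs are given in Appendix A.

## 3 Access Codes

The lower bounds come from storing many signs in a few orthogonal matrices, in such a way that a short product recovers each sign.

**Definition 3.1.** An *$(N,D,p)$ access code* is a family of contractions
$$Y_{i,0}\in\mathbb R^{D\times1},\qquad Y_{i,1},\dots,Y_{i,p-1}\in\mathbb R^{D\times D},\qquad Y_{i,p}\in\mathbb R^{1\times D}\qquad(1\le i\le N)$$
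with the following property for $r=1$. For all $\Theta_1,\dots,\Theta_N\in\mathrm O(r)$, there are $A_1,\dots,A_p\in\mathrm O(Dr)$ such that
$$\Theta_i=(Y_{i,p}\otimes I_r)A_p(Y_{i,p-1}\otimes I_r)\cdots A_1(Y_{i,0}\otimes I_r)\quad\text{for every }i.\tag{1}$$
The code is *complete* if the property holds for every $r\ge1$.

The matrices $A_j$ depend only on the data, and the matrices $Y_{i,j}$ only on the index. The direct sum of the $\Theta_i$ gives a complete $(N,N,1)$ code. Three factors can do much better.

**Lemma 3.2.** Let $K\ge2$, and let $R\ge2$ be a power of two. There is a complete access code with parameters $\big((K-1)(R-1)^K,\ R^K,\ 3\big)$.

The middle factor is a butterfly circuit on $K$ digits in base $R$, with a layer of data between consecutive stages. To read one item, we must undo the circuit on both sides of it. It suffices to know how to do so at addresses where one particular digit is zero, because fixed sign changes move that digit to any other value. For different layers, the required isometries have orthogonal ranges. They therefore fit into one matrix on each side.

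This code takes orthogonal matrices as input and returns orthogonal matrices, so it can be iterated.

**Lemma 3.3.** Complete $(N,D,p)$ and $(N',D',p')$ codes yield a complete $(NN',DD',pp')$ code.

Iterating on all three factors gives part (a) below. Iterating only on the middle factor gives part (b), which has far fewer factors.

**Proposition 3.4.** Let $t\ge1$ be an integer.

(a) For every power of two $K\ge4$, there is an $(N,D,3^t)$ access code with $D=K^{Kt}$ and $N\ge((K-1)/4)^tD$.

(b) For every integer $K\ge3$, there is an $(N,D,22t+1)$ access code with $D\le2K^{3Kt^2}$ and $N\ge(K-1)^tD/8$.

## 4 Generalization Bounds

### 4.1 Lower bounds

Closing the product (1) into a cycle makes its sign visible in an operator norm.

**Proposition 4.1.** Suppose that an $(N,D,p)$ access code exists with $p\ge2$, and that $m\ge pD+2$. Put $\theta=1-1/(8p^2)$. There are $\bar N\ge dN/(4pD)$ real contractions $y_1,\dots,y_{\bar N}\in\mathcal A_L$ with the following property. For every $s\in\{\pm1\}^{\bar N}$, some real contraction $a_s\in\mathcal A_L$ satisfies
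$$\|a_s-y_i\|=\begin{cases}1&\text{if }s_i=1,\\ \theta&\text{if }s_i=-1.\end{cases}$$

Combining the two propositions gives the main result.

**Theorem 4.2.** Let $n,t\ge1$ be integers.

(a) If $K\ge4$ is a power of two and $m\ge(3K^K)^t+2$, then
$$\Delta_n\ge\frac{9^{-t}}{112}\min\bigg\{1,\sqrt{\frac{d\,(K/16)^t}{n}}\bigg\}.$$

(b) If $K\ge3$ is an integer and $m\ge K^{5Kt^2}$, then
$$\Delta_n\ge\frac c{t^2}\min\bigg\{1,\sqrt{\frac{d\,(K-1)^t}{tn}}\bigg\}.$$

In (a), each iteration costs a fixed factor $9$ in accuracy and gains a factor $K/16$ in sample size. Since $K$ is arbitrary, the gain outgrows every power of the cost.

**Corollary 4.3.** Each of the following holds for all sufficiently large $m$ and every multiple $d$ of $m$.

1. There is an absolute constant $\gamma>0$ such that $\Delta_n\ge m^\gamma\sqrt{d/n}$ for all $n\ge dm$.
2. For each fixed $\alpha>0$, there is $\gamma_\alpha>0$ such that $\Delta_n\ge m^{\gamma_\alpha}(d/n)^\alpha$ for some $n\in[d,dm]$.
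3. For each sufficiently small fixed $\varepsilon>0$, we have $\Delta_n\ge\varepsilon$ for all $n\le d(\log m)^{c/\sqrt\varepsilon}$.
4. We have $\Delta_n\ge1/\log m$ for all $n\le d\,e^{c\sqrt{\log m}}$.

Take $m=d$. By statement 2, the sample size needed for $\Delta_n\le\varepsilon$ is not bounded by $d^{1+o(1)}$ times any polynomial in $1/\varepsilon$. By statement 3, it is not bounded by $d(\log d)^{O(1)}$ times any function of $\varepsilon$.

### 4.2 Upper bound and the threshold

A standard covering argument bounds the cost of large blocks from above.

**Proposition 4.4.** For every $n\ge1$,
$$\Delta_n\le CB\log(2n)\sqrt{\frac{d\,(m+\log(nd))}{n}}.$$

**Corollary 4.5.** Let $d\to\infty$ with $m=m(d)$ and $B$ bounded. A bound
$$\Delta_n\le d^{1/2+o(1)}\,\frac{(\log 3n)^{O(1)}}{\sqrt n}\qquad\text{for all }n$$
holds if and only if $m=d^{o(1)}$.

**Comparison to the bound of [1].** The rate in [1] does not depend on the block size. It remains valid for the risk considered there. Corollary 4.5 shows that this independence relies on taking the expectation before the norm.

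## 5 Learning with the Pointwise Loss

The failure of uniform convergence affects actual minimizers of the training error. Write $\mathcal R^*=\inf_{f\in\mathcal F}\mathcal R(f)$.

**Proposition 5.1.**

(a) In the setting of Theorem 4.2(a), there is a distribution with the following property. For every $n\le\frac d8(K/16)^t$, with probability at least $1-4e^{-n/8}$, some exact minimizer $\hat f$ of $\hat{\mathcal R}_n$ over $\mathcal F$ has $\mathcal R(\hat f)-\mathcal R^*\ge9^{-t}/16$.

(b) For $L=1$ and every distribution, projected stochastic gradient descent returns $\bar f\in\mathcal F$ with $\mathrm E\mathcal R(\bar f)-\mathcal R^*\le4\sqrt{d/n}$.

Part (b) is standard and is included for contrast. At $n=\frac d8(K/16)^t$, its bound is at most $12(16/K)^{t/2}$. For large $K$, this is smaller than any prescribed power of the excess risk in (a).

**Remark 5.2.** If operator-norm balls are used as classifiers, the obstruction applies to every algorithm. Label the matrices of Proposition 4.1 by random signs and sample them uniformly. Unseen labels are independent of the sample. With at most $\bar N/2$ examples, every learner therefore has expected error at least $1/4$, although a ball separates the two classes with margin $1-\theta$.

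## 6 Connection and Comparison with Existing Studies

### 6.1 Comparison to bounds for maxima

Foster and Rakhlin [3] show that an $\ell_\infty$-Lipschitz function of $d$ scalar predictors costs a factor $\tilde O(\sqrt d)$ in Rademacher complexity. Attias and Kontorovich [4] bound its fat-shattering dimension at scale $\varepsilon$ by $O(d\log d/\varepsilon^2)$ for bounded affine predictors. Our results exclude such bounds for the maximum of $d$ singular values.

Parameter counting gives upper bounds for largest eigenvalues of matrix pencils [10], but does not address the effect of a margin. We know of no earlier lower bound for the operator-norm loss that exceeds order $d\log d$ at fixed accuracy.

### 6.2 Connection with stochastic convex optimization

Convex problems can be learnable without uniform convergence [6]. Feldman [7] showed that empirical risk minimization may need a sample size linear in the number of parameters. Magen and Shamir [8] obtained a separation for vector-valued linear predictors, and Burla and Livni [9] constructed problems in which all empirical minimizers fail.

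These works choose the loss to suit the lower bound. Here the loss is prescribed, and only the distribution of the labels is chosen.

### 6.3 Connection with codes and quantum algorithms

Access codes are analogues of quantum random access codes [11], with a few orthogonal matrices in place of a state. Several ingredients of our construction have earlier sources.

- The middle factor in Lemma 3.2 has the structure of a butterfly factorization [12].
- Lemma 3.3 resembles the composition of batch codes [13].
- A single recursive call between inexpensive encoders also occurs in recent work on unitary synthesis [14]. That work goes in the opposite direction and implements a unitary from a table of bits.
- Proposition 3.4(b) uses oblivious amplitude amplification [15].
- The cycle in Proposition 4.1 is a variant of the clock construction [16].

The new ingredient is the matrix-valued compression in Lemma 3.2.

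## 7 Conclusion and Limitations

Up to lower-order factors, the deep RKHM rate extends to the pointwise operator-norm risk exactly when the blocks of the output algebra have subpolynomial size. For larger blocks, the gap grows by a polynomial factor, and a slower power of $d/n$ does not repair the bound.

We have not determined the exponent of $m$. Our proof gives $\gamma=10^{-5}$ without optimization, whereas the upper bound has exponent $1/2$. The polynomial separation occurs at polynomially small accuracy, and we do not know whether it also occurs at fixed accuracy. The examples need very large matrices, so they limit worst-case theory and do not predict behavior at practical sizes. Finally, Proposition 5.1 concerns some empirical minimizers, not all of them.

## Appendix A. Proofs

### Proof of Lemma 3.2

**The circuit.** Let $\Sigma=\mathbb F_2^{\log_2R}$. On $\mathbb R^\Sigma$, define the symmetric orthogonal matrices
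$$He_b=R^{-1/2}\sum_{a\in\Sigma}(-1)^{a\cdot b}e_a,\qquad Z^ae_b=(-1)^{a\cdot b}e_b,\qquad X^ae_b=e_{a+b}.$$
They satisfy $HZ^a=X^aH$ and $Z^aH=HX^a$.

We work on $(\mathbb R^\Sigma)^{\otimes K}\otimes\mathbb R^r$, where a subscript $l$ on these matrices means action on digit $l$. For $u\in\Sigma^K$, let $\iota_u$ be the inclusion $v\mapsto e_u\otimes v$. Let $u[l]$ be $u$ with digit $l$ replaced by zero.

Index the data as $\Theta_{l,u}$, with $1\le l\le K-1$ and $u\in(\Sigma\setminus\{0\})^K$. For all other $u$, put $\Theta_{l,u}=I_r$. Define the orthogonal matrices
$$M_l=\sum_{u\in\Sigma^K}\iota_u\Theta_{l,u}\iota_u^*,\qquad W=H_KM_{K-1}H_{K-1}\cdots M_1H_1 .$$
Write $W=T_lM_lS_l$, where
$$S_l=H_lM_{l-1}\cdots M_1H_1,\qquad T_l=H_KM_{K-1}\cdots M_{l+1}H_{l+1}.$$

**Reading one item.** The matrix $Z_l^a$ commutes with every $M_j$, and with $H_j$ for $j\ne l$. Hence
$$S_l^*X_l^a=Z_l^aS_l^*,\qquad T_lX_{l+1}^a=Z_{l+1}^aT_l.$$
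We also have $\iota_u=X_j^{u_j}\iota_{u[j]}$ for every $j$, and
$$\Theta_{l,u}=\iota_u^*M_l\iota_u=(T_l\iota_u)^*W(S_l^*\iota_u).$$
Together these give
$$\Theta_{l,u}=\big(T_l\iota_{u[l+1]}\big)^*\,Z_{l+1}^{u_{l+1}}\,W\,Z_l^{u_l}\,\big(S_l^*\iota_{u[l]}\big).\tag{2}$$

**Packing the outer factors.** Let $Q_l$ be the projection onto the addresses whose only zero digit is digit $l$. Let $1\le j<l\le K-1$.

The matrix $S_lS_j^*=H_lM_{l-1}\cdots H_{j+1}M_j$ preserves the value of digit $j$. This digit is zero on the range of $Q_j$ and nonzero on that of $Q_l$. Thus $Q_lS_lS_j^*Q_j=0$.

Similarly, $T_l^*T_j=M_lH_l\cdots M_{j+1}H_{j+1}$ preserves digit $l+1$. Thus $Q_{l+1}T_l^*T_jQ_{j+1}=0$.

The partial isometries $S_l^*Q_l$ therefore have mutually orthogonal initial spaces and mutually orthogonal ranges. Their sum extends to an orthogonal matrix $U$. In the same way, $\sum_lT_lQ_{l+1}$ extends to an orthogonal matrix $V$.

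If $u$ has no zero digit, then $Q_j\iota_{u[j]}=\iota_{u[j]}$ for every $j$. So (2) becomes
$$\Theta_{l,u}=\iota_{u[l+1]}^*\,V^*\,Z_{l+1}^{u_{l+1}}\,W\,Z_l^{u_l}\,U\,\iota_{u[l]}.$$
This is (1) with $(A_1,A_2,A_3)=(U,W,V^*)$. Each remaining factor has the form $Y\otimes I_r$, with $Y$ a contraction depending only on $(l,u)$. $\square$

### Proof of Lemma 3.3

Divide the data into $N'$ groups of size $N$. Encode group $i'$ with the first code, obtaining $A_{i',1},\dots,A_{i',p}\in\mathrm O(Dr)$. For each $j\le p$, encode the $N'$ matrices $(A_{i',j})_{i'}$ with the second code, using $Dr$ in place of $r$. This gives $pp'$ matrices in $\mathrm O(D'Dr)$.

Substitute the second code's formula for each $A_{i',j}$ into (1). The $pp'$ matrices appear in an order that does not depend on the index. The fixed factors between them, and at both ends, multiply to contractions of the form $Y\otimes I_r$. $\square$

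### Proof of Proposition 3.4

**(a)** Take $R=K$ in Lemma 3.2 and compose $t$ copies. Since $(1-1/K)^K\ge1/4$, each copy has $N/D\ge(K-1)/4$.

**(b)** Choose a power of two $R\in[tK^{t+1},2tK^{t+1})$, so that $R\le K^{3t}$. Put $N_0=(K-1)(R-1)^K$ and $D_0=R^{Kt}$. By Bernoulli's inequality,
$$N_0^t\ge(1-Kt/R)(K-1)^tD_0\ge\tfrac23(K-1)^tD_0.\tag{3}$$

*Step 1: recursion.* Start with $N_0^t$ signs $s_i$. Divide them into groups of size $N_0$, and form the matrix $W$ for each group. Repeat with these matrices as data. After $t$ rounds, a single $W\in\mathrm O(D_0)$ remains.

By (2), each $s_i$ is a product with this $W$ in the middle. There are $t$ isometries on its right and $t$ adjoints of isometries on its left, separated by sign matrices depending only on $i$. List the isometries from all rounds as $J_1,J_2,\dots$. Their entries depend on $s$, but their sizes and the choice of those used for $s_i$ do not. Each has at most $D_0$ rows.

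Round $j$ has $N_0^{t-j}$ groups. Each group uses $2N_0/(R-1)$ isometries with $R^{K(j-1)}$ columns. The total number of columns is therefore
$$\frac2{R-1}\sum_{j=1}^tN_0^{t-j+1}R^{K(j-1)}\le\frac{2t(K-1)^t}{R-1}D_0\le D_0 .$$

*Step 2: random packing.* Let $O_\nu$ be independent, uniformly random isometries from the codomain of $J_\nu$ into $\mathbb R^{D_0}$. Form the square matrix
$$F=[O_1J_1,\ O_2J_2,\ \dots,\ 0]\in\mathbb R^{D_0\times D_0}.$$
Fix $s$ and unit vectors $v,w$, and split $v$ into parts $v_\nu$ according to the columns of $F$. Then $\langle w,Fv\rangle$ is distributed as $\sum_\nu\|v_\nu\|\langle w,\xi_\nu\rangle$, with $\xi_\nu$ independent and uniform on the unit sphere. Since $\mathrm Ee^{\lambda\langle w,\xi_\nu\rangle}\le e^{\lambda^2/(2D_0)}$, we get
$$\Pr(\langle w,Fv\rangle>3)\le e^{-9D_0/2}.$$

The sphere has a $1/4$-net of size at most $9^{D_0}$, and $\|F\|$ is at most twice the maximum of $\langle w,Fv\rangle$ over pairs from the net. Hence
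$$\Pr(\|F\|>6)\le(81e^{-9/2})^{D_0}\le0.9^{D_0}\le\tfrac12 .$$
We can thus fix the $O_\nu$ so that $\|F\|\le6$ for at least half of all sign vectors. Call these vectors good.

The Sauer–Shelah lemma [19] says that a subset of $\{\pm1\}^q$ with more than $\sum_{j<h}\binom qj$ elements realizes every pattern on some set of $h$ coordinates. So the good vectors realize every pattern on some set of $N=\lfloor N_0^t/2\rfloor$ coordinates. We keep these coordinates and encode each pattern through a good extension.

*Step 3: amplification.* Put $\beta=\pi/22$, so that $\sin\beta<1/6$. The contraction $(\sin\beta)F$ is the upper left block of some $\tilde F\in\mathrm O(2D_0)$. Let $\Pi$ project onto the first $D_0$ coordinates, and let $\iota$ be the inclusion of the coordinates that index the columns of $J_\nu$.

Let $G$ be $O_\nu J_\nu$, viewed as an isometry into the first $D_0$ coordinates. Since $\tilde F\iota$ is an isometry, there is an isometry $G'$ into the last $D_0$ coordinates such that
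$$\tilde F\iota=G_\beta,\qquad\text{where } G_\psi=(\sin\psi)G+(\cos\psi)G'.$$
We have $(I-2\Pi)G_\psi=G_{-\psi}$ and $G_\beta^*G_{-\psi}=\cos(\beta+\psi)I$. Consequently,
$$\tilde F(2\iota\iota^*-I)\tilde F^*(I-2\Pi)G_\psi=2\cos(\beta+\psi)G_\beta-G_{-\psi}=G_{\psi+2\beta}.$$
Five applications take $G_\beta$ to $G_{\pi/2}=G$.

Thus $J_\nu=[O_\nu^*,0]\,G$ is a product of eleven alternating factors $\tilde F,\tilde F^*$ and of contractions independent of $s$. Substitute these products into Step 1, and express $W$ as a corner of $W\oplus I$. This gives a code with $D=2D_0\le2K^{3Kt^2}$ and $p=22t+1$. By (3), $N\ge(K-1)^tD/8$. $\square$

### Proof of Proposition 4.1

**One copy of the code.** Fix an index $i$ and omit it from the notation, so that $Y_pA_p\cdots A_1Y_0=\sigma\in\{\pm1\}$. On $(\mathbb R^D)^p$, define
$$A=\operatorname{diag}(A_1,\dots,A_p),\qquad \Gamma(w_1,\dots,w_p)=(Y_0Y_pw_p,\ Y_1w_1,\dots,Y_{p-1}w_{p-1}).$$
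The contraction $\Gamma$ depends only on $i$. Put $\Lambda=\Gamma A$. Since $A$ is orthogonal, $\|A+\Gamma^*\|=\|I+\Lambda\|$.

Define columns $\xi_j=Y_{j-1}A_{j-1}\cdots A_1Y_0$, with $\xi_1=Y_0$, and rows $\eta_j=Y_pA_p\cdots Y_jA_j$. Then $\eta_j\xi_j=\sigma$ for every $j$.

If $\sigma=1$, then $\Lambda$ fixes the nonzero vector $(\xi_1,\dots,\xi_p)$. Hence $\|I+\Lambda\|=2$.

Suppose that $\sigma=-1$. We have $\Lambda^p=\operatorname{diag}(\xi_1\eta_1,\dots,\xi_p\eta_p)$. So $-\Lambda^p$ is an idempotent contraction, that is, an orthogonal projection. For a unit vector $v$, telescoping gives
$$1\le\|(I-\Lambda^p)v\|\le p\,\|(I-\Lambda)v\|.$$
By the parallelogram law, $\|(I+\Lambda)v\|^2\le4-p^{-2}\le(2\theta)^2$. Hence $\|I+\Lambda\|\le2\theta$.

**Filling the algebra.** Inside the blocks of $\mathcal A_L$, choose
$$\frac dm\Big\lfloor\frac m{pD+2}\Big\rfloor\ge\frac d{4pD}$$
disjoint sets of $pD$ coordinates, which we call slots. At least two coordinates remain, and we reserve two of them. Each slot carries its own copy of the code and its own $N$ signs.

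Let $a_s$ equal the corresponding $A/2$ in every slot, and zero elsewhere. For a given slot and index, let the label equal $-\Gamma^*/2$ in that slot, $\theta I_2$ on the reserved coordinates, and zero elsewhere. All other slots contribute norm $1/2<\theta$ to the difference. The distance from $a_s$ to the label is therefore $\max\{\frac12\|A+\Gamma^*\|,\theta\}$, as required. $\square$

### Proof of Theorem 4.2

Fix an input $x_0$ and admissible maps $f_1,\dots,f_{L-1}$. Let $z$ be the image of $x_0$ under their composition, with $z=x_0$ if $L=1$. For every real contraction $a\in\mathcal A_L$, the function $\phi_L(z)a$ belongs to $\mathcal F_L$ and takes the value $a$ at $z$. So each $a_s$ equals $f_s(x_0)$ for some $f_s\in\mathcal F$.

Let $\mu$ be uniform on the pairs $(x_0,y_i)$ from Proposition 4.1. Both codes of Proposition 3.4 give $\bar N\ge2$. If $n_i$ counts the occurrences of $y_i$ in the sample, then
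$$\max_s\big(\mathcal R(f_s)-\hat{\mathcal R}_n(f_s)\big)=(1-\theta^2)\sum_{i=1}^{\bar N}\Big(\frac1{\bar N}-\frac{n_i}n\Big)_+ .$$

If $n\le\bar N$, the unsampled indices contribute $(1-1/\bar N)^n\ge1/4$ to the expectation of the sum.

If $n\ge\bar N$, let $\zeta=n_i-n/\bar N$. Its variance satisfies $v\ge n/(2\bar N)\ge1/2$, and $\mathrm E\zeta^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathrm E|\zeta|\ge\sqrt{v/5}$. The expectation of the sum is then
$$\frac{\bar N}{2n}\mathrm E|\zeta|\ge\frac17\sqrt{\bar N/n}.$$

Since $1-\theta^2\ge1/(8p^2)$, in both cases
$$\Delta_n\ge\frac1{112p^2}\min\bigg\{1,\sqrt{\frac{dN}{pDn}}\bigg\}.$$

For (a), use Proposition 3.4(a). There $p=3^t$, $pD=(3K^K)^t$, and $N/(pD)\ge((K-1)/12)^t\ge(K/16)^t$.

For (b), use Proposition 3.4(b). There $p\le23t$, $N/(pD)\ge(K-1)^t/(184t)$, and $pD+2\le48tK^{3Kt^2}\le K^{5Kt^2}$. $\square$

### Proof of Corollary 4.3

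For statements 1 and 2, apply Theorem 4.2(a) with the largest admissible $t$. For fixed $K$, this is $t=\log m/\log(3K^K)+O(1)$.

1. Take $K=4096$. For $n\ge dm\ge256^td$, we obtain $\Delta_n\ge\frac1{112}(16/9)^t\sqrt{d/n}$. Since $\log(16/9)/\log(3K^K)>10^{-5}$, we may take $\gamma=10^{-5}$.

2. Choose a power of two $K$ with $(K/16)^\alpha\ge18$, and put $n=d(K/16)^t$. Then $\Delta_n\ge9^{-t}/112\ge2^t(d/n)^\alpha/112$. Any positive $\gamma_\alpha<\log2/\log(3K^K)$ works.

For statements 3 and 4, let $c_0$ be the constant in Theorem 4.2(b).

3. Take $t=\lfloor\sqrt{c_0/\varepsilon}\rfloor$ and the largest admissible $K$. For fixed $t$, this $K$ has order $\log m/\log\log m$. Thus $(K-1)^t/t\ge(\log m)^{t/2}$ for large $m$.

4. Take $K=3$ and $t=\lfloor c_1\sqrt{\log m}\rfloor$, with $c_1$ small enough that $3^{15t^2}\le m$ and $c_0/t^2\ge1/\log m$. Then $2^t/t\ge e^{c\sqrt{\log m}}$ for large $m$. $\square$

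### Proof of Proposition 4.4

Give each $\tilde{\mathcal M}_j$ the real Hilbert space structure $(w,w')=\operatorname{Re}\operatorname{tr}\langle w,w'\rangle$, with norm $\|\cdot\|_2$.

For $f\in\mathcal F$, put $P=P_{f_{L-1}}\cdots P_{f_1}$. As in [1], $f(x)=\langle P\phi_1(x),f_L\rangle$. Since $\|P\phi_1(x)\|=1$, we have $B\ge1$. Bounded module maps satisfy $\langle Pw,Pw\rangle\le\|P\|^2\langle w,w\rangle$ [17], so $P$ also has Hilbert space norm at most $B$.

Let $h=P^\dagger f_L$, where $P^\dagger$ is the Hilbert space adjoint. For unit vectors $u,v\in\mathbb C^d$,
$$\operatorname{Re}u^*f(x)v=(\phi_1(x)uv^*,h),\qquad \|\phi_1(x)uv^*\|_2\le1,\qquad\|h\|_2\le B\sqrt d.\tag{4}$$

Fix a sample. In each block, choose a $1/4$-net of the unit sphere of $\mathbb C^m$ with at most $9^{2m}$ points. Let $\Psi$ consist of the vectors $\phi_1(x_i)uv^*$ with $u,v$ in the same net, so that $|\Psi|\le nd\,9^{4m}$. Put $\|h\|_\Psi=\max_{\psi\in\Psi}|(\psi,h)|$. If $h,h'$ correspond to $f,f'$, then
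$$\max_i\|f(x_i)-f'(x_i)\|\le2\|h-h'\|_\Psi.$$
We may project $h$ onto the span of $\Psi$.

The dual Sudakov inequality [18] states that, for any norm $\|\cdot\|_\Psi$ on a Euclidean space, the Euclidean ball of radius $\rho$ is covered by at most
$$\exp\big(C\rho^2(\mathrm E\|\xi\|_\Psi)^2/\eta^2\big)$$
balls of $\|\cdot\|_\Psi$-radius $\eta$, where $\xi$ is a standard Gaussian vector. Here $(\mathrm E\|\xi\|_\Psi)^2\le2\log(2|\Psi|)$.

The loss lies in $[0,4]$ and is $4$-Lipschitz in $f(x)$. The covering numbers of the loss class on the sample therefore satisfy
$$\log\mathcal N(\eta)\le CB^2d\,(m+\log(nd))/\eta^2 .$$
Symmetrization and Dudley's inequality (see, e.g., [3]) bound $\Delta_n$ by the supremum over samples of
$$8\eta_0+\frac{24}{\sqrt n}\int_{\eta_0}^4\sqrt{\log\mathcal N(\eta)}\,d\eta .$$
Taking $\eta_0=n^{-1/2}$ proves the claim. $\square$

### Proof of Corollary 4.5

If $m=d^{o(1)}$, apply Proposition 4.4. Otherwise, $m\ge d^\delta$ along a subsequence for some $\delta>0$. At $n=dm$, statement 1 of Corollary 4.3 gives $\Delta_n\ge d^{1/2+\gamma\delta}/\sqrt n$. Since $\log n\le2\log d$, the proposed bound fails. $\square$

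### Proof of Proposition 5.1

**(a)** Use the distribution from the proof of Theorem 4.2(a), with one change. Replace the reserved block $\theta I_2$ of the label by $\theta\operatorname{diag}(\tau)$, where $\tau$ is independent and uniform on $\{\pm1\}^2$. The distances to the matrices $a_s$ are unchanged. Labels with different $\tau$ are at distance at least $2\theta$.

By Hoeffding's inequality, with probability at least $1-4e^{-n/8}$, no value of $\tau$ occurs more than $n/2$ times. On this event, sort the sample by $\tau$. A cyclic shift by $\lfloor n/2\rfloor$ matches every example with one having a different $\tau$. By the triangle inequality, every matrix has average distance at least $\theta$ from the sampled labels. Hence $\hat{\mathcal R}_n(f)\ge\theta^2$ for all $f\in\mathcal F$.

Set $s_i=-1$ for the sampled indices and $s_i=1$ for the others. Then $\hat{\mathcal R}_n(f_s)=\theta^2$, so $f_s$ is an empirical minimizer. Since $n\le\bar N/2$,
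$$\mathcal R(f_s)\ge\theta^2+\tfrac12(1-\theta^2)\ge\theta^2+9^{-t}/16 .$$
The choice $s=(-1,\dots,-1)$ shows that $\mathcal R^*\le\theta^2$.

**(b)** For $L=1$, the class $\mathcal F$ is closed and convex, contains zero, and has $\|\cdot\|_2$-radius at most $\sqrt d$. The loss is convex in $f$. By (4), its subgradients on $\mathcal F$ have norm at most $4$.

For radius $\rho$ and subgradient bound $\lambda$, averaged projected stochastic gradient descent, started at zero with step size $\rho/(\lambda\sqrt n)$, has expected excess risk at most $\rho\lambda/\sqrt n$ [19, Chapter 14]. This gives $4\sqrt{d/n}$. $\square$
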